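# Sharp Convergence Exponents of the Time-Stepping EDIIS Method for Dynamic Stochastic Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A backward Euler step of size $h$ for the sample average approximation of a dynamic stochastic variational inequality is a fixed point problem with contraction constant $c=O(h)$. Chen and Shen solve it by the EDIIS method of depth $\ell$. Picard iteration has r-factor at most $c$, and so does EDIIS on smooth maps. We determine the cost of a kink at the solution. On piecewise affine maps, the worst r-factor of EDIIS as $c\to0$ has exact order $c^{2/3}$ for $\ell=2$ and $c^{1/(\ell-1)}$ for $\ell\ge3$. The upper bounds hold for every contraction that is directionally differentiable at its fixed point, provided the residual is minimized in the norm of the contraction. The lower bounds are attained in the Euclidean plane, for every choice of optimal weights if $\ell=2,3$ and for a particular choice if $\ell\ge4$. Over all contractions the exponent is $1/\ell$, and for $\ell\ge2$ the worst relative error after $k\ge\ell+2$ iterations has exact order $c^{2+\lceil(k-2)/\ell\rceil}$.

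**Key words.** Dynamic stochastic variational inequalities, EDIIS, Anderson acceleration, piecewise affine maps, lower bounds.

**AMS subject classifications.** 90C33, 90C15, 65H10

## 1. Introduction.

We study the inner iteration of the scheme proposed by Chen and Shen [5] for the dynamic stochastic variational inequality (DSVI)

$$\dot x(t)=\gamma\big\{\Pi_X\big(x(t)-\mathbb E[\Phi(t,\xi,x(t),y(t,\xi))]\big)-x(t)\big\},\qquad x(0)=x_0, \tag{1.1}$$

$$0\in\Psi(t,\xi,x(t),y(t,\xi))+\mathcal N_{C_\xi}(y(t,\xi)),\qquad\text{a.e. }\xi. \tag{1.2}$$

Here $\gamma>0$, the sets $X\subseteq\mathbb R^n$ and $C_\xi\subseteq\mathbb R^m$ are closed and convex, $\Pi_X$ is the Euclidean projection, and $\mathcal N_{C_\xi}$ is the normal cone. Solving (1.2) for $y$ and averaging $\Phi$ over $N$ samples gives a function $G^N(t,x)$. Under the assumptions of [5], it has a Euclidean Lipschitz constant $L_G$ in $x$. The backward Euler iterate $x_j$ at time $t_j=jh$ is the fixed point $x^*$ of

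$$g(x)=\frac{x_{j-1}}{1+h\gamma}+\mu\,\Pi_X\big(x-G^N(t_j,x)\big),\qquad \mu=\frac{h\gamma}{1+h\gamma}. \tag{1.3}$$

This map has Lipschitz constant at most $c=\mu(1+L_G)=O(h)$.

EDIIS [4, 9] is Anderson acceleration [1] with nonnegative weights. Put $F(x)=g(x)-x$ and $J_k=\{\max(0,k-\ell),\dots,k\}$. Step $k$ of the method of depth $\ell$ is

$$x^{k+1}=\sum_{j\in J_k}\alpha^k_j\,g(x^j),\qquad \alpha^k\in\operatorname{argmin}\Big\{\Big\|\sum_{j\in J_k}\alpha_jF(x^j)\Big\|:\ \alpha\ge0,\ \sum_j\alpha_j=1\Big\}. \tag{1.4}$$

This is Algorithm 4.1 of [5] at full depth, with its residuals read as in [4], on which the convergence proof in [5] rests. We call any sequence satisfying (1.4) a *run*. Its *r-factor* is $\limsup_k\|x^k-x^*\|^{1/k}$. Theorem 4.1 of [5] shows that runs converge, and Remark 4.1 there notes that positive depth can accelerate Picard iteration, whose r-factor is at most $c$. We ask what rate can be guaranteed.

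Chen and Kelley [4] proved that $\|x^k-x^*\|\le c^{k/(\ell+1)}\|x^0-x^*\|$ for every contraction. Building on Toth and Kelley [16], they also obtained the r-factor $c$ for continuously differentiable maps. However, (1.3) is generally nonsmooth. It is piecewise affine when $X$ is polyhedral, $\Phi$ and $\Psi$ are affine in $(x,y)$, and (1.2) is a linear complementarity problem (LCP) with a P-matrix.

For nonsmooth maps, Bian, Chen and Kelley [3] obtained a factor $O(c)$ at depth one in Hilbert space. They also proved r-linear convergence at any depth when the nonsmooth part has a small Lipschitz constant. The r-factor $c$ has been recovered by smoothing the map [2, 12], and local rates are known when the map is smooth near the solution [11]. For Anderson acceleration without sign constraints, slow or nonconvergent behavior on smooth maps is studied in [6, 10, 13]. To our knowledge, these results do not determine the asymptotic rate of (1.4) at a kink for any depth $\ell\ge2$.

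We find the order of the worst r-factor as $c\to0$, which is the regime of time-stepping. The first row and first column of the following table are known, and the other four entries are proved here.

| Regularity of $g$ at $x^*$ | $\ell=1$ | $\ell=2$ | $\ell\ge3$ |
|---|---|---|---|
| continuously differentiable | $c$ | $c$ | $c$ |
| piecewise affine, or directionally differentiable | $c$ | $c^{2/3}$ | $c^{1/(\ell-1)}$ |
| Lipschitz | $c$ | $c^{1/2}$ | $c^{1/\ell}$ |

Our contribution has two parts. (i) We prove matching bounds for the second row and realize the examples at every time step of a DSVI. Thus every depth $\ell\ge2$ can be slower than Picard iteration by a power of $h$. (ii) For general contractions, we find the exact power of $c$ in the worst error at each iteration $k\ge\ell+2$. This replaces the exponent $1/(\ell+1)$ of [4] by $1/\ell$.

The worst case is taken over all runs. The asymptotic lower bounds in the last row, and in the second row for $\ell\ge4$, use the freedom to choose among minimizers in (1.4). Theorems 4.1 and 5.1(iii) give lower bounds that do not use it.

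Section 2 relates contractions to DSVIs and gives a basic estimate. Sections 3 and 4 prove the upper and lower bounds in the second row. Section 5 treats general contractions.

## 2. Basic Properties of the Time-stepping EDIIS Method.

We first show that, up to scaling and translation, any piecewise affine contraction can occur at all time steps of a DSVI. Piecewise affine maps are understood to be continuous, with finitely many pieces.

LEMMA 2.1. *Let $f:\mathbb R^n\to\mathbb R^n$ be piecewise affine with $f(0)=0$, let $v\in\mathbb R^n$, and let $\xi$ be a bounded positive random variable. There is a DSVI with $\gamma=1$, $X=\mathbb R^n$, affine data and a P-matrix LCP as second stage that has the following property. For any sample with mean $\bar\xi$ and any $h$ with $\mu\bar\xi\operatorname{Lip}(f)<1$, we have $x_j=t_jv$ for all $j$. In the variable $e=x-x_j$, the map (1.3) is $e\mapsto\mu\bar\xi f(e)$, and the starting point $x_{j-1}$ is $e=-hv$.*

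*Proof.* Each component of $f$ is a maximum of minima of affine functions [15, Section 2.2]. Since $\max(a,b)=a+(b-a)_+$, we can write $f(x)=a+Ax+By$, where each $y_i$ is the positive part of an affine function of $x,y_1,\dots,y_{i-1}$. Equivalently, $0\le y\perp My+Hx+q\ge0$ with $M$ unit lower triangular, hence a P-matrix. Take $x_0=0$, $C_\xi=\mathbb R^m_+$, and

$$\Psi=My+H(x-tv)+q,\qquad \Phi=x-(1+t)v-\xi\,[a+A(x-tv)+By].$$

Then $x-G^N(t,x)=(1+t)v+\bar\xi f(x-tv)$. If $x_{j-1}=t_{j-1}v$, then (1.3) becomes $g(x)=t_jv+\mu\bar\xi f(x-t_jv)$. The claim follows by induction. ∎

These data satisfy assumption A.0 and Case (ii) of Assumption 3.1 in [5].

From now on, $g:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant at most $c\in(0,1)$ in the norm used in (1.4), and $x^*=0$. The norm is arbitrary in the upper bounds and Euclidean in the lower bounds. A *ray* is a set $\mathbb R_+u$ with $u\ne0$. For a run, write

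$$z^k=\sum_{j\in J_k}\alpha_j^kF(x^j),\qquad R_k=\sup_{j\ge k}\|x^j\|.$$

We repeatedly use the inequalities

$$(1-c)\|x-x'\|\le\|F(x)-F(x')\|\le(1+c)\|x-x'\|,$$

$$\|z^k\|\le\min_{j\in J_k}\|F(x^j)\|,\qquad \|x^{k+1}\|\le c\sum_j\alpha_j^k\|x^j\|.$$

The last one gives $R_1\le c\|x^0\|$ and $R_k\to0$.

LEMMA 2.2. *Let $c\le1/5$. Suppose that all $x^j$, $j\in J_k$, lie within distance $D$ of one ray, and that one of them has norm at most $D$. Then $\|x^{k+1}\|\le4cD$.*

*Proof.* The norm is additive along a ray, so

$$\sum_j\alpha_j^k\|x^j\|\le\Big\|\sum_j\alpha_j^kx^j\Big\|+2D=\|x^{k+1}-z^k\|+2D.$$

Since $\|z^k\|\le(1+c)D$, we get $(1-c)\|x^{k+1}\|\le c(3+c)D$. ∎

Taking the ray through $x^{j-1}$ gives

$$R_{j+\ell}\le4cR_j,\qquad j\ge1. \tag{2.1}$$

## 3. Upper Bounds for Directionally Differentiable Maps.

Define

$$\theta_2=\frac23,\qquad \theta_\ell=\frac1{\ell-1}\quad(\ell\ge3).$$

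A run is slow when the residuals of old, large iterates cancel. We show that, for a positively homogeneous map, cancellations among three rays produce essentially one new direction. We measure the failure of two vectors to lie on a common ray by

$$\Delta(u,v)=\min_{(a,b)\in\Lambda}\|au-bv\|,\qquad \Lambda=\{(a,b)\in[0,1]^2:\max(a,b)=1\}.$$

Then $\Delta(u,v)\le\min(\|u\|,\|v\|)$, and $u,v$ lie within $\Delta(u,v)$ of one ray.

LEMMA 3.1. *Let $c\le1/5$ and $k\ge\ell\ge2$. Let $\hat g$ be positively homogeneous with Lipschitz constant at most $c$. Suppose that $\|x^{k+1}\|\le D$, that all $x^j$, $j\in J_k$, lie within $D$ of a union of three rays, and that $\|g(x^j)-\hat g(x^j)\|\le cD$ for $j\in J_k$. Then*

$$\Delta(x^{k+1},x^{k+2})\le48c\,(D+cR_{k-\ell+2}).$$

*Proof.* For $\eta\in\mathbb R^{J_k}$, put

$$Y(\eta)=\sum_j\eta_jg(x^j),\qquad Z(\eta)=\sum_j\eta_jF(x^j),\qquad S(\eta)=\sum_j\eta_j\|F(x^j)\|.$$

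For $\eta\ge0$ we have $\|Y(\eta)\|\le\frac54cS(\eta)$. Write $\alpha=\alpha^k$, $z=z^k$ and $R=R_{k-\ell+2}$. We may assume $S(\alpha)>0$, since otherwise $x^{k+1}=0$.

Let $\beta$ be the restriction of $\alpha^{k+1}$ to $J_k$, with $\beta_{k-\ell}=0$, and let $\sigma=\sum_j\beta_j$. Then

$$\|x^{k+2}-Y(\beta)\|\le cD,\qquad \|Z(\beta)\|\le2\|F(x^{k+1})\|\le3\|x^{k+1}\|\le3D. \tag{3.1}$$

By optimality of $\alpha$,

$$\sigma\|z\|\le\|Z(\beta)\|\le3\|Y(\alpha)\|\le4cS(\alpha). \tag{3.2}$$

Applying the triangle inequality to the term of index $k-\ell+1$ in $Z(\beta)$ gives

$$S(\beta)\le\|Z(\beta)\|+2\sum_{j\ge k-\ell+2}\beta_j\|F(x^j)\|\le3D+3\sigma R. \tag{3.3}$$

Let $u_1,u_2,u_3$ generate the rays. Choose $\hat x^j=r_ju_{i(j)}$ with $r_j\ge0$ and $\|x^j-\hat x^j\|\le D$. For $(a,b)\in\Lambda$, consider the three numbers

$$\pi_i=\sum_{j:\,i(j)=i}(a\alpha_j-b\beta_j)r_j,\qquad i=1,2,3.$$

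The set of $(a,b)$ at which at most one $\pi_i$ is positive is closed and contains $(0,1)$. The set at which at most one is negative is closed and contains $(1,0)$. These two sets cover the connected set $\Lambda$, so they intersect.

Fix $(a,b)$ in the intersection and put $\eta=a\alpha-b\beta$. There are then points $x,x'$, possibly zero, such that

$$\sum_j\eta_j\chi(\hat x^j)=\sum_i\pi_i\chi(u_i)=\chi(x)-\chi(x')$$

for every positively homogeneous function $\chi$. We apply this to $\hat g$, to $\hat F=\hat g-\mathrm{id}$, and to $\|\hat F\|$. Note that

$$\sum_j|\eta_j|\le2,\qquad \|g(x^j)-\hat g(\hat x^j)\|\le2cD,\qquad \|F(x^j)-\hat F(\hat x^j)\|\le2D.$$

The choice $\chi=\hat F$ gives $\|\hat F(x)-\hat F(x')\|\le\|Z(\eta)\|+4D\le a\|z\|+7D$. The other two choices then give

$$\|Y(\eta)\|\le\tfrac54c\,(a\|z\|+7D)+4cD,\qquad S(\eta)\le a\|z\|+11D.$$

With (3.1) and (3.3), these yield

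$$\Delta(x^{k+1},x^{k+2})\le2ca\|z\|+14cD,\qquad aS(\alpha)\le a\|z\|+3\sigma R+14D. \tag{3.4}$$

*Case (i):* $\|z\|\le S(\alpha)/2$. Then $aS(\alpha)\le6\sigma R+28D$. Multiplying by $\|z\|/S(\alpha)$ and using (3.2), we get $a\|z\|\le24cR+14D$. By (3.4), $\Delta(x^{k+1},x^{k+2})\le48c^2R+42cD$.

*Case (ii):* $\|z\|>S(\alpha)/2$. Then $\sigma\le8c$ by (3.2). Hence

$$\Delta(x^{k+1},x^{k+2})\le\|x^{k+2}\|\le\tfrac54cS(\beta)+cD\le30c^2R+5cD.\qquad∎$$

THEOREM 3.1. *Let $\ell\ge2$, and let $g$ be directionally differentiable at its fixed point. Then every run has r-factor at most $(144c)^{\theta_\ell}$.*

*Proof.* We may assume $144c<1$. The map $\hat g=g'(0;\cdot)$ is positively homogeneous with Lipschitz constant at most $c$. Since $g$ is Lipschitz, $g(x)-\hat g(x)=o(\|x\|)$ [7, Section 3.1]. Thus $\|g(x^j)-\hat g(x^j)\|\le c^3\|x^j\|$ for large $j$, and we consider only large indices.

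Put $Q_j=\max\{\Delta(x^j,x^{j+1}),R_{j+2}\}$. All $x^i$ with $i\ge j$ lie within $Q_j$ of one ray, and those with $i\ge j+2$ have norm at most $Q_j$. Applying Lemma 2.2 to the steps $k\ge j+\ell$ gives

$$R_{j+\ell+1}\le4cQ_j. \tag{3.5}$$

*Case (i):* $\ell\ge3$. Apply Lemma 3.1 with $k=j+\ell-2$ and $D=Q_j+c^2R_{j-2}$. The three rays are the one just described and those through $x^{j-2}$ and $x^{j-1}$. The condition $\|x^{k+1}\|\le D$ holds because $k+1\ge j+2$. Together with (3.5) and $R_{i+2}\le Q_i$, the lemma gives

$$Q_{j+\ell-1}\le48c\,(Q_j+cQ_{j-2}+c^2Q_{j-4}).$$

Let $\rho=(144c)^{1/(\ell-1)}$. Since $c\le\rho^2$, induction yields $Q_j=O(\rho^j)$.

*Case (ii):* $\ell=2$. Now $J_k$ has three elements, so Lemma 3.1 applies with $D=R_{k+1}+c^2R_{k-2}$. Together with (2.1), it gives

$$Q_{k+1}\le48c\,(R_{k+1}+cR_k+c^2R_{k-2}).$$

By (3.5),

$$R_{k+4}\le192c^2\,(R_{k+1}+cR_k+c^2R_{k-2}).$$

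Let $\rho=(24c)^{2/3}$. Then $c\le\rho$ and $\rho^3=576c^2$, so induction yields $R_k=O(\rho^k)$. ∎

## 4. Lower Bounds for Piecewise Linear Maps.

In this section $g=\tau f$, where $\tau>0$ is small and $f$ is a positively homogeneous piecewise linear map of the Euclidean plane. The letter $C$ and the constants in $O(\cdot)$ are absolute. In particular, they do not depend on $\ell$.

### 4.1. Stagnation at Every Depth.

Fix unit vectors $p,p'$ with $\langle p,p'\rangle=-3/5$, let $\kappa=4/5$, and define

$$f(ap+bp')=-(ap+bp')+\kappa\big((-b)_+\,p+(-a)_+\,p'\big)+\frac{|a|+|b|-|a-b|}{2}\,(p+p'). \tag{4.1}$$

This map commutes with the reflection that exchanges $p$ and $p'$. Moreover,

$$f(ap+bp')=-(a-b)p\quad(0\le b\le a),\qquad f(-p)=p+\kappa p'.$$

THEOREM 4.1. *There is $\tau_0>0$ such that the following holds for $0<\tau\le\tau_0$ and all $\ell\ge1$. Let $f$ be given by (4.1), and let $x^0$ be a positive multiple of $p+\tau up'$ with $1\le u\le7/5$. Then $g=\tau f$ has exactly one run from $x^0$, and its r-factor is*

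$$\big(\tfrac45\tau^2(1+O(\tau))\big)^{1/(\ell+1)}.$$

*Proof.* Let $x=p+\tau up'$, $\vartheta=1-\tau u$ and $q=g(x)=-\tau\vartheta p$. Then $g(q)=\tau^2\vartheta(p+\kappa p')$, and

$$-F(x)=p+\tau(p+up')+O(\tau^2),\qquad F(q)=\tau\vartheta\big(p+\tau(p+\kappa p')\big).$$

Put $d=F(q)-F(x)=p+O(\tau)$. The point of least norm on the line through $F(x)$ and $F(q)$ is $z=(\beta F(x)+F(q))/(1+\beta)$, where

$$\beta=\frac{\langle F(q),d\rangle}{\langle-F(x),d\rangle}=\tau\vartheta\Big(1+\tfrac35(u-\kappa)\tau+O(\tau^2)\Big)>0.$$

So $z$ lies on the segment between the two residuals, and

$$z=-\tau^2(u-\kappa)\big(p'+\tfrac35p\big)+O(\tau^3).$$

These weights produce the iterate

$$s=\frac{\beta q+g(q)}{1+\beta}=\frac{\tau^2\vartheta}{1+\beta}\Big(\big(1-\tfrac\beta\tau\big)p+\kappa p'\Big)=\sigma\,(p'+\tau u'p),$$

where

$$\sigma=\kappa\tau^2(1+O(\tau)),\qquad u'=\frac u2+\frac35+O(\tau)\in\Big[1,\frac75\Big].$$

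Up to reflection and scaling, $s$ therefore has the same form as $x$.

Since $F(s)=-\kappa\tau^2p'+O(\tau^3)$, we have for small $\tau$

$$\langle F(s)-z,z\rangle=\tfrac{16}{25}(u-\kappa)(2\kappa-u)\tau^4+O(\tau^5)>0, \tag{4.2}$$

$$\langle F(q)-F(s),F(s)\rangle=\tfrac35\kappa\tau^3+O(\tau^4)>0. \tag{4.3}$$

By (4.2), if the stored iterates form the set $\{x,q,s\}$, every minimizer in (1.4) gives zero weight to $s$, and the next iterate is again $s$. By (4.3), if they form the set $\{q,s\}$, the next iterate is $g(s)$. The run therefore begins

$$x,\ q,\ \underbrace{s,\dots,s}_{\ell\text{ times}},\ g(s).$$

At this point only $g(s)$ and copies of $s$ are stored, and the argument repeats with $s$ in place of $x$. Each cycle takes $\ell+1$ steps and multiplies the scale by $\kappa\tau^2(1+O(\tau))$. ∎

Since $2/(\ell+1)=\theta_\ell$ for $\ell=2,3$, the exponent in Theorem 3.1 is sharp at these depths.

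EXAMPLE 4.1. Apply Lemma 2.1 to (4.1), which needs only three complementarity variables. Let $\xi$ have any distribution on $[0.9,1.1]$, and take $v=-(p+\frac65hp')$. Then $\tau=\mu\bar\xi$, and $u=6(1+h)/(5\bar\xi)\in[1,7/5]$ for $h\le1/20$. For all sufficiently small $h$, EDIIS thus has an r-factor of order $h^{2/(\ell+1)}$ for every sample and at every time step. For $\ell\ge2$ we also have $x^3=x^2\ne x^*$. A stopping test on $\|x^{k+1}-x^k\|$, as used in [5, Example 4.1], is then passed at this point for every tolerance.

### 4.2. The Sharp Exponent at Depth at Least Four.

THEOREM 4.2. *There are $\tau_0,C>0$ such that the following holds for $0<\tau\le\tau_0$ and all $\ell\ge4$. There is a planar map $f$, linear on each of fourteen sectors and with $\operatorname{Lip}(f)\le C$, such that $g=\tau f$ has a run with r-factor at least $(\tau/C)^{1/(\ell-1)}$.*

*Proof.* We prescribe the directions of the iterates, and then construct the map and the weights.

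*Step 1: the directions.* Identify the plane with $\mathbb C$. Let $E(\varphi)$ be the unit vector at an angle of $\varphi$ degrees, and let $\omega=E(120)$. Define a sequence $\zeta_n$ of period four by

$$(\zeta_0,\zeta_1,\zeta_2,\zeta_3)=\big(E(0),E(150),E(90),E(60)\big).$$

The four triangles $T_n=\{\zeta_n,\zeta_n\omega,\zeta_n\omega^2\}$ partition the twelfth roots of unity. Put $P=\ell-1\ge3$, $k_n=2+nP$, and

$$u_0=E(165),\qquad u_1=E(225),\qquad u_{k_n+j}=\zeta_n\omega^j\quad(n\ge0,\ 0\le j<P).$$

Thus $u_{k_n},u_{k_n+1},u_{k_n+2}$ are the vertices of $T_n$. Write $w_n=u_{k_{n+1}+2}=\zeta_{n+1}\omega^2$.

A *circuit* is a finitely supported vector $\eta\ge0$ with

$$\sum_j\eta_jg(u_j)=\sum_j\eta_ju_j.$$

We call this common value its *output*, and $\sum_j\eta_j$ its *mass*. Nonnegative combinations of circuits are circuits.

Suppose that $x^j$ is a positive multiple of $u_j$ for all $j\le k$, and that a circuit supported in $J_k$ has output $u_{k+1}$. By homogeneity, weights proportional to $\eta_j/|x^j|$ give zero residual and are therefore optimal. They produce

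$$x^{k+1}=\Big(\sum_j\frac{\eta_j}{|x^j|}\Big)^{-1}u_{k+1}. \tag{4.4}$$

*Step 2: the map.* Set $f(u_0)=u_1$ and $f(u_1)=u_2$. Each of the triples $(u_0,u_1,u_2)$ and $(u_1,u_2,u_3)$ contains zero in the interior of its convex hull. Hence, for $i=0,1$ and small $\tau$, there are coefficients bounded above and below by positive absolute constants such that

$$\sum_{j=i}^{i+2}\eta_ju_j=\tau u_{i+3}.$$

Define first $f(u_2)$ and then $f(u_3)$ by requiring $\sum_{j=i}^{i+2}\eta_jf(u_j)=u_{i+3}$. This gives two circuits, with outputs $\tau u_3$ and $\tau u_4$.

Let $\varepsilon\in(0,1)$ be a constant to be fixed below. Define the real linear map $A_0$ by

$$A_0(u_j-\tau\varepsilon w_0)=f(u_j)-\varepsilon w_0,\qquad j=2,3.$$

For $n\ge1$, let $A_n=A_{n-1}-B_n$, where $B_n$ is multiplication by

$$E(-150)\,\omega^{-P}\,\zeta_{n+1}/\zeta_{n-1}.$$

For $n=1,2,3,4$, the quotients $\zeta_{n+1}/\zeta_{n-1}$ are $E(90),E(-90),E(-90),E(90)$. They sum to zero, so $A_n$ has period four. We may therefore define

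$$f(v)=A_nv+b_n\quad(v\in T_n),\qquad b_n=\varepsilon(w_n-\tau A_nw_n).$$

This agrees with the values already assigned at $u_2$ and $u_3$.

Extend $f$ linearly to each sector between neighboring directions. For small $\tau$, the $A_n$ and the fourteen assigned values are bounded uniformly in $\varepsilon$ and $\ell$. The sector angles are $15$ or $30$ degrees, so $\operatorname{Lip}(f)\le C$.

*Step 3: three circuits for each triangle.* We claim that for every $n\ge0$ there are circuits $\eta^0,\eta^1,\eta^2$ of mass at most $C$, with $\eta^i$ supported in $[k_n-i,k_n+2]$, whose outputs are

$$Y_0=3\tau\varepsilon w_n,\qquad Y_1=\tau\big(E(-150)w_n+O(\varepsilon+\tau)\big),\qquad Y_2=\tau\big(E(90)w_n+O(\varepsilon+\tau)\big). \tag{4.5}$$

For $|d|<3/2$, the coefficients $\eta_v=1+\frac23\langle d,v\rangle$, $v\in T_n$, are positive and satisfy

$$\sum_v\eta_v=3,\qquad \sum_v\eta_vv=d,\qquad \sum_v\eta_vf(v)=A_nd+3b_n.$$

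The choice $d=3\tau\varepsilon w_n$ gives $\eta^0$. For $n=0$ we have $w_0=E(30)$, so the two circuits of Step 2 serve as $\eta^2$ and $\eta^1$.

For $n\ge1$, let $u$ be $u_{k_n-1}$ or $u_{k_n-2}$. Both lie in $T_{n-1}$. Give $u$ the coefficient one, and use the coefficients above on $T_n$ with $d=Y-u$, where

$$Y=\tau(I-\tau A_n)^{-1}(B_nu+b_{n-1}+3b_n).$$

Then $|d|<3/2$ for small $\tau$, and $\tau(f(u)+A_nd+3b_n)=Y=u+d$. So this is a circuit with output $Y$. Finally,

$$B_nu_{k_n-1}=E(-150)w_n,\qquad B_nu_{k_n-2}=E(90)w_n,$$

which proves the claim.

Fix $\varepsilon$ and $\tau_0$ so small that $Y_1,Y_2$ have length at least $\tau/2$ and lie within ten degrees of the directions displayed in (4.5). Every unit vector is then a nonnegative combination of $Y_0,Y_1,Y_2$ with coefficients at most $C/\tau$. The vector $E(-120)w_n$ needs only $Y_0,Y_1$, and $w_n$ needs only $Y_0$.

*Step 4: the run.* Start at $x^0=u_0$, so that $x^1=\tau u_1$. Since

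$$\langle F(x^0)-F(x^1),F(x^1)\rangle=\tau/2+O(\tau^2)>0,$$

we have $x^2=g(x^1)=\tau^2u_2$. By (4.4), the circuits of Step 2 make $x^3,x^4$ positive multiples of $u_3,u_4$.

Suppose the run has the prescribed directions up to index $k_n+2$, and let $r_n=\min_{j\le k_n+2}|x^j|$. We perform the steps $k=k_n+2,\dots,k_n+\ell$ as follows.

- If $k\le k_n+\ell-2$, then $J_k$ contains the supports of all three circuits, so any direction can be produced.
- If $k=k_n+\ell-1$, then $J_k$ contains the supports of $\eta^0,\eta^1$, and the required direction is $u_{k_{n+1}+1}=E(-120)w_n$.
- If $k=k_n+\ell$, then $J_k$ contains the support of $\eta^0$, and the required direction is $u_{k_{n+1}+2}=w_n$.

In each case, $u_{k+1}$ is the output of a circuit of mass at most $C/\tau$ supported in $J_k\cap[0,k_n+2]$. By (4.4), $r_{n+1}\ge\tau r_n/C$. Since $k_{n+1}-k_n=\ell-1$, the theorem follows. ∎

COROLLARY 4.1. *Let $\ell\ge2$ and use the Euclidean norm. Consider DSVIs with polyhedral $X$, data affine in $(x,y)$, and a P-matrix LCP as second stage.*

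*(i) If $\mu(1+L_G)<1$, every run for (1.3) has r-factor at most $\big(144\gamma(1+L_G)h\big)^{\theta_\ell}$.*

*(ii) For every sufficiently small $h$, there is such a DSVI with $n=2$, $\gamma=1$ and $L_G\le C$ for which, at every time step, some run from $x_{j-1}$ has r-factor at least $(h/C)^{\theta_\ell}$. For $\ell=2,3$, this is the only run from $x_{j-1}$.*

*Proof.* The map (1.3) is piecewise affine and $\mu\le\gamma h$, so (i) follows from Theorem 3.1. For (ii), take $f$ and $x^0$ from Theorem 4.1 or 4.2 with $\tau=\mu$. Apply Lemma 2.1 with $\xi\equiv1$ and $v=-x^0$, and use homogeneity. ∎

REMARK 4.1. In these examples the solution lies on a kink. This is necessary, since the r-factor is at most $c$ when $g$ is affine near $x^*$ [4]. The examples concern the cost of solving the inner problem accurately. They do not affect the $O(h)$ error of the outer scheme.

## 5. The Exact Order of the Error for General Contractions.

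We now drop directional differentiability and consider bounds at a given iteration. Put

$$\nu(k)=2+\lceil(k-2)/\ell\rceil.$$

THEOREM 5.1. *Let $\ell\ge2$ and $0<c\le1/5$. Among maps with Lipschitz constant at most $c$, the following hold.*

*(i) Every run satisfies $\|x^k\|\le(4c)^{\nu(k)}\|x^0\|$ for $k\ge\ell+2$.*

*(ii) Some map of $\mathbb R$ has a run with $x^0=1$ and $|x^k|\ge(c/80)^{\nu(k)}$ for all $k\ge2$.*

*(iii) For each $K\ge2$, some piecewise affine map of Euclidean $\mathbb R^{\ell+2}$ has a run with $\|x^0\|=1$ and $\|x^k\|\ge(c/80)^{\nu(k)}$ for $2\le k\le K$, in which the first $K$ steps have unique optimal weights.*

*Proof.* (i) Normalize $\|x^0\|=1$, so that $R_1\le c$. Lemma 2.2 with the ray through $x^0$ gives $R_2\le4c^2$. Then (2.1) gives $R_{\ell+2}\le16c^3$, which settles $k=\ell+2$.

We next show that $x^3,\dots,x^{\ell+1}$ are close to the ray through $x^2$. For $2\le k\le\ell$, put

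$$\sigma=\alpha_0^k+\alpha_1^k,\qquad u=\alpha_0^kF(x^0)+\alpha_1^kF(x^1).$$

Then $\|u\|\le2(1+c)R_2$. Optimality at step one gives $\sigma\|z^1\|\le\|u\|$. Write $(\alpha_0^k,\alpha_1^k)-\sigma\alpha^1=(\delta,-\delta)$, so that $\delta(F(x^0)-F(x^1))=u-\sigma z^1$. It follows that

$$\|x^{k+1}-\sigma x^2\|\le\|\delta(g(x^0)-g(x^1))\|+cR_2\le\frac{2c}{1-c}\|u\|+cR_2\le28c^3.$$

Thus every $x^j$ with $j\ge2$ lies within $28c^3$ of one ray. Applying Lemma 2.2 to the steps $k\ge\ell+2$ gives $R_{\ell+3}\le112c^4\le(4c)^4$. Now iterate (2.1).

(ii) Let $\tau=c/10$ and $\lambda=\tau/8$. We construct distinct nonzero nodes $s_j$ and values $\phi(s_j)=m_js_j$, with $m_j\in\tau\{-3,\dots,3\}$.

If $s_i>0>s_j$, exactly one convex combination of the two residuals vanishes. The iterate it produces, which we call the output of the pair, is

$$S_{ij}=\frac{m_i-m_j}{(1-m_i)/|s_j|+(1-m_j)/s_i}.$$

With $d=\min(s_i,|s_j|)$, we have

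$$|S_{ij}|<d,\qquad\text{and}\qquad |S_{ij}|>3\lambda d\quad\text{if }m_i\ne m_j. \tag{5.1}$$

Begin with $(m_0,m_1,m_2)=(-\tau,-2\tau,-3\tau)$ and

$$s_0=1,\qquad s_1=-\tau,\qquad s_2=S_{01}=\frac{\tau^2}{1+2\tau+2\tau^2}\ge\lambda^2.$$

Put $k_n=2+n\ell$ and $d_n=\lambda^ns_2$. We maintain the following property, which holds for $n=0$.

**(P$_n$)** The nodes $s_{k_n-2},s_{k_n-1},s_{k_n}$ have modulus at least $d_n$, and the last two have opposite signs. The two pairs of opposite sign among these three nodes have nonzero outputs of opposite signs.

Given (P$_n$), choose distinct $s_k\in[2d_{n+1},3d_{n+1}]$, with $m_k=0$, for $k_n<k\le k_{n+1}-2$. Let $s_{k_{n+1}}=\pm d_{n+1}$ have the sign of the output of the pair $\{k_n-1,k_n\}$, and let $s_{k_{n+1}-1}=-s_{k_{n+1}}$.

To assign the last two slopes, let $m=m_{k_{n+1}-2}$. Put $\delta=-\tau$ if $m\ge0$, and $\delta=\tau$ otherwise. Of the last two nodes, give slope $m+\delta$ to the one opposite in sign to $s_{k_{n+1}-2}$, and slope $m+2\delta$ to the other. The node common to the two pairs then has a slope strictly between those of its partners, so (P$_{n+1}$) holds.

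Extend $\phi$ by linear interpolation, with $\phi(0)=0$ and constant values outside $[s_1,s_0]$. Two neighboring nodes either both have $m_j=0$ or have moduli in a ratio of at least two. Hence $\operatorname{Lip}(\phi)\le9\tau=0.9c$.

We check that $(s_k)$ is a run. Steps zero and one give $s_1$ and $s_2$. For $k_n\le k<k_{n+1}$, let $I_k$ be the interval of iterates obtainable at step $k$ with zero residual.

- If $k\le k_{n+1}-2$, both pairs in (P$_n$) are stored. By (5.1), the interior of $I_k$ contains $[-3d_{n+1},3d_{n+1}]$.
- If $k=k_{n+1}-1$, the pair $\{k_n-1,k_n\}$ is stored. Its output has the sign of $s_{k+1}$ and modulus above $3d_{n+1}$. Pairing $s_k$ with one of these two nodes gives an output of modulus below $d_{n+1}$.

In both cases $s_{k+1}$ is an interior point of $I_k$. So $(s_k)$ is a run, and $|s_k|\ge d_{\lceil(k-2)/\ell\rceil}\ge\lambda^{\nu(k)}$.

(iii) At each step $k\ge1$ of the scalar run, residuals of both signs are stored. Thus some strictly positive weight vector gives zero residual. For $k=1$ it is the vector used. For $k\ge2$, the point $s_{k+1}$ is interior to $I_k$, so mixing in a small multiple of this vector lets us produce $s_{k+1}$ with strictly positive weights. Fix such weights $\alpha^k$.

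We construct $w_0,\dots,w_{K-1}\in\mathbb R^{\ell+1}$ such that, for each $k<K$, the vectors $w_j$, $j\in J_k$, are linearly independent and

$$\langle w_j,\bar w_k\rangle=\|\bar w_k\|^2\quad(j\in J_k),\qquad\text{where }\bar w_k=\sum_{j\in J_k}\alpha_j^kw_j. \tag{5.2}$$

Take any $w_0\ne0$. At step $k\ge1$, at most $\ell$ earlier vectors are stored, and they are independent. Choose $b$ outside their span with $\langle w_j,b\rangle=1$ for each of them. Since $\alpha_k^k>0$, we can define $w_k$ by $\bar w_k=b/\|b\|^2$. Independence is preserved, and (5.2) holds for $j<k$. It holds for $j=k$ because the weights sum to one.

Define $e_0=0$ and $e_{k+1}=\sum_{j\in J_k}\alpha^k_j(e_j+w_j)$. Let $\phi_K$ and $\psi$ be the piecewise linear interpolants of

$$\phi_K(0)=0,\quad\psi(0)=0,\qquad \phi_K(s_j)=\phi(s_j),\quad\psi(s_j)=e_j+w_j\quad(j<K),$$

constant beyond the extreme nodes. For small $\varepsilon>0$, the map

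$$g(s,e)=(\phi_K(s),\varepsilon\psi(s))$$

has Lipschitz constant at most $c$.

The point $x^j=(s_j,\varepsilon e_j)$ has residual $(\phi(s_j)-s_j,\varepsilon w_j)$. For $1\le k<K$, the weights $\alpha^k$ give $z^k=(0,\varepsilon\bar w_k)$. By (5.2), $z^k$ is orthogonal to $F(x^j)-z^k$ for every $j\in J_k$. Hence $\alpha^k$ is optimal, and it is the only minimizer because the $w_j$ are independent. It produces $x^{k+1}$. Step zero is trivial, and $\|x^k\|\ge|s_k|$ completes the proof. ∎

REMARK 5.1. Prescribing a run and then building a problem around it is familiar from GMRES [8]. Small transverse coordinates are also used by Quartz, Liu and De Sterck [14] to realize a scalar orbit of Anderson acceleration by a contraction. The weights in (iii) remain optimal when the sign constraints are removed, so this lower bound applies to Anderson acceleration as well.

## 6. Conclusion.

For the piecewise affine subproblems of the time-stepping scheme in [5], the best general guarantee for EDIIS is an r-factor of order $h^{2/3}$ at depth two and $h^{1/(\ell-1)}$ at depth $\ell\ge3$. Only depths zero and one retain the factor $O(h)$. For general contractions the exponent is $1/\ell$, and piecewise affine maps with unique optimal weights can sustain that rate for any prescribed number of steps.

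We have not optimized the constants. We also leave open the sharp asymptotic exponent for piecewise affine maps at depth $\ell\ge4$ when the run is required to be unique. By Theorems 3.1 and 4.1, it lies between $1/(\ell-1)$ and $2/(\ell+1)$.
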